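# Inverse Shadowing Under Round-Off: The Sharp Horizon for Regular Orbits of Typical Maps and Learning Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** A computer iterates a map on a grid of mesh $\delta=2^{-b}$. Such a method is piecewise constant, so the theory of inverse shadowing by continuous methods does not apply. We determine how long inverse shadowing lasts. Consider a bounded, Lyapunov regular orbit with a positive exponent. Let $D$ be its Kaplan–Yorke dimension, $\Lambda$ the sum of its positive exponents, and $\varepsilon=\delta^\gamma$ with $0<\gamma<1$. Suppose that the result of each step is rounded to the nearest grid point. For a prevalent smooth map, and for gradient descent with a prevalent potential, almost every such orbit is $\varepsilon$-traced by some computed orbit for $(D/\Lambda+o(1))\log(\varepsilon/\delta)$ steps, and no longer. No method on the same grid has a larger constant. For a randomly dithered rounding, the formula holds almost surely for every $C^2$ map and every such orbit. This covers small-step perceptron learning along an orbit converging to a nondegenerate saddle.

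**Keywords** Inverse shadowing · Round-off · Piecewise constant method · Gradient descent · Lyapunov dimension · Prevalence

**Mathematics Subject Classification** Primary 37C50 · 65G50 · Secondary 37C20 · 37C45 · 37D25 · 68T07

## 1 Introduction

A perceptron is trained by iterating the map $f(w)=w-h\operatorname{grad}E(w)$ in finite precision. Shadowing means that each computed orbit is close to a true one. Inverse shadowing means that each true orbit is close to a computed one, so that the machine misses none of the dynamics. The second property fails if arbitrary methods are admitted (Corless and Pilyugin 1995). It holds for hyperbolic and structurally stable systems if the methods are continuous (Kloeden and Ombach 1997; Pilyugin 2002).

Bielecki and Ombach (2011) obtained both properties for a learning process with a generic potential; see also Orvieto and Lucchi (2019). They observed that continuity excludes round-off, and asked about inverse shadowing by the piecewise constant methods that computers use.

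Over infinite time the answer is negative as soon as there is a saddle (Proposition 2.3). The remaining question is how long inverse shadowing lasts. For mesh $\delta$ and accuracy $\varepsilon$, the usual error estimate gives $\lambda_1^{-1}\log(\varepsilon/\delta)$ steps, where $\lambda_1$ is the top Lyapunov exponent. Our main result, Theorem 3.1, gives the exact asymptotics

$$\Big(\frac{D}{\Lambda}+o(1)\Big)\log\frac{\varepsilon}{\delta}. \tag{1}$$

The constant $D/\Lambda$ exceeds $1/\lambda_1$ unless all exponents coincide. The theorem concerns bounded Lyapunov regular orbits with $\lambda_1>0$, and accuracy $\varepsilon=\delta^\gamma$. It has three parts.

- For every $C^2$ map and every method on the grid, (1) is an upper bound for almost every such orbit.
- For any prescribed rounding rule applied once per step, and a prevalent map or potential, (1) is a lower bound for almost every such orbit. Before this time, computed orbits also occur with the correct frequencies.
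- For dithered rounding, (1) holds almost surely for every $C^2$ map and every such orbit.

Uniform hyperbolicity is not assumed, and zero exponents are allowed. Near a hyperbolic set, $\varepsilon$ can be kept fixed.

Lanford (1998) posed the problem of explaining why naive simulations work. The rigorous results known to us on typical deterministic rounding treat a fixed number of steps (Diamond and Vladimirov 1998; Guihéneuf and Monge 2023) or the eventual recurrent set (Guihéneuf 2019). The intermediate time scales are discussed in Guihéneuf (2016, Sect. 14.7). Ordinary shadowing says nothing about frequencies, since shadowing orbits can be atypical (Chandramoorthy and Wang 2021).

Several ideas used here come from elsewhere. A time of the form dimension × resolution / entropy appears in the heuristic accounts of information loss by Shaw (1981) and Farmer (1982). Our upper bound is a packing argument in the tradition of Douady and Oesterlé (1980). The lower bound uses the two-point motion of random maps, as does the dimension formula of Ledrappier and Young (1988). Independent perturbations along an orbit are used by Kaloshin and Hunt (2007). The new step compares the rounded and exact two-point motions with a small *relative* error, which makes the comparison valid for exponentially rare events.

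Section 2 contains definitions and local estimates, Sect. 3 the main theorem, and Sect. 4 its consequences for learning and simulation.

## 2 Mathematical Foundations

Throughout, $f:\mathbb R^n\to\mathbb R^n$ is a $C^2$ map, $x_k=f^k(x)$, and $\delta=2^{-b}$. For two sequences put $\varrho_N(y,z)=\max_{0\le k\le N}|y_k-z_k|$. A point used as an argument of $\varrho_N$ stands for its true orbit.

### 2.1 Round-Off and Inverse Shadowing

**Definition 2.1** A *rounding rule* is a family of Borel maps $q_k=q_{b,k}:\mathbb R^n\to\mathbb R^n$ with $|q_k(y)-y|\le C\delta$. The *computed orbit* $\mu(y)=(y_k)$ is given by
$$y_0=q_0(y),\qquad y_{k+1}=q_{k+1}(f(y_k)).$$
A *grid method* is a family of maps $\chi_{b,k}:\delta\mathbb Z^n\to\delta\mathbb Z^n$ with $|\chi_{b,k}(y)-f(y)|\le C\delta$. Its computed orbits are the grid sequences with $y_{k+1}=\chi_{b,k}(y_k)$. In both cases $C$ is independent of $b$ and $k$.

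Let $\langle\cdot\rangle$ denote the nearest integer point, with ties rounded up. *Rounding to nearest* is $q_k(y)=\delta\langle y/\delta\rangle$. It is a rounding rule, and it generates a grid method.

To define *dithered rounding* (cf. Schuchman 1964), take independent vectors $\xi_{b,k,z}$, $z\in\mathbb Z^n$, uniform in $[0,1)^n$, and set
$$q_k(y)=\delta\big(\langle y/\delta+\xi\rangle-\xi\big),\qquad \xi=\xi_{b,k,\langle y/\delta\rangle}.$$
Each realization is piecewise constant. Two properties follow from the definition.

- **(D1)** The error $q_k(y)-y$ is uniform in $\delta[-\frac12,\frac12]^n$. Errors at different times, or in different grid cells, are independent.
- **(D2)** On the cell of $z$, the values of $q_k$ are among the points $\delta(z+i-\xi)$, $i\in\{0,1\}^n$. Hence the expected number of values of $q_k$ in a Borel set $S$ is at most $2^n\delta^{-n}\operatorname{vol}S$.

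**Definition 2.2** The *horizon* $N_b(x,\varepsilon)$ is the supremum of those $N$ for which some computed orbit $y$ satisfies $\varrho_N(y,x)\le\varepsilon$.

**Proposition 2.3** *Let $f$ have a hyperbolic fixed point $p$ with an unstable direction. There is $\varepsilon>0$ such that, for every $b$ and every grid method independent of $k$, some point has a finite horizon.*

*Proof* Take $z\ne p$ on the local unstable manifold and $\varepsilon<|z-p|/3$. Let $J$ be the number of grid points within $2\varepsilon$ of $p$. Some preimage $x$ of $z$ has $x_0,\dots,x_J$ within $\varepsilon$ of $p$. A computed orbit tracing $x$ repeats a point by time $J$. It therefore stays within $2\varepsilon$ of $p$ forever and cannot follow $x$ to $z$. □

### 2.2 Regular Orbits and Typical Potentials

**Definition 2.4** A point $x$ is *regular* if its forward orbit is bounded and there are a basis $v_1,\dots,v_n$ and real numbers $\lambda_1\ge\dots\ge\lambda_n$ such that
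$$\tfrac1k\log|Df^k(x)v_i|\to\lambda_i,\qquad \tfrac1k\log|\det Df^k(x)|\to\lambda_1+\dots+\lambda_n .$$
It is *unstable regular* if, moreover, $\lambda_1>0$.

This is forward Lyapunov regularity (Barreira and Pesin 2007). Put $\sigma(m)=\lambda_1+\dots+\lambda_m$ and extend $\sigma$ to a concave function on $[0,n]$ by linear interpolation. Let $u$ be the number of positive exponents, and set
$$\Lambda=\sigma(u),\qquad D=\max\{d\in[0,n]:\sigma(d)\ge0\},\qquad T=D/\Lambda .$$
The number $D$ is the dimension of Kaplan and Yorke (1979). Both $D$ and $\Lambda$ are continuous in the exponents when $\lambda_1>0$.

Fix an integer $r\ge2$ and a number $\rho>0$. Take a smooth function $\chi$ equal to $1$ on $[-1,1]^n$ and supported in $[-2,2]^n$. For a dyadic cube $Q$ with side $2^{-j}$, $j\ge1$, and centre $z_Q$, put $\chi_Q(y)=\chi(2^j(y-z_Q))$. Let $\mathbb P$ be the law of

$$G(y)=\sum_Q\chi_Q(y)\Big(a_Q\cdot(y-z_Q)+\tfrac12(y-z_Q)\cdot B_Q(y-z_Q)\Big). \tag{2}$$

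Here $B_Q$ is symmetric. The free entries of all $a_Q,B_Q$ are independent and uniform in $[-\rho_j,\rho_j]$, where $\rho_j=\rho\,2^{-j(r+2)}$.

The terms of level $j$ have total $C^{r+1}$ norm $O(\rho4^{-j})$, so $\|G\|_{C^{r+1}}=O(\rho)$. A property is *prevalent* if, for every $f_0$, it holds for $f_0+\operatorname{grad}G$ with probability one. This is prevalence in $C^r$ in the sense of Hunt et al. (1992). The perturbation is a gradient, so the same notion applies to gradient descent maps with a fixed step: only the potential is perturbed.

### 2.3 Tubes Around a Regular Orbit

Fix $M$, a bound for the $C^2$ norm of $f$ on the ball of radius $M+1$, and an ordered vector $\lambda$ with $\lambda_1>0$. Put $\Delta=\operatorname{diag}(e^{\lambda_i})$. In this subsection $\sigma,u,D,\Lambda,T$ refer to $\lambda$. We work with a large number $H$ and with parameters satisfying

$$N\le H,\qquad\theta=H^{-A},\qquad\varepsilon\le\theta^2,\qquad\delta\le\theta^3\varepsilon,\qquad L=\log(\varepsilon/\delta). \tag{3}$$

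Constants in $O(\cdot)$ may depend on the fixed data. The symbol $H^{O(1)}$ denotes a factor between $H^{-c}$ and $H^{c}$, where $c$ depends only on $n$ and $r$. The constant $A$ is chosen much larger than all these $c$.

**Definition 2.5** A point $x$ is *tame* up to time $N$ if $|x_k|\le M$ for $k\le N$ and there are matrices $C_0,\dots,C_N$ with
$$C_{k+1}^{-1}Df(x_k)C_k=\Delta,\qquad\|C_k^{\pm1}\|\le H .$$
A sequence of $C^1$ maps $\varphi_k:\mathbb R^n\to\mathbb R^n$, $k<N$, is *admissible* for such an $x$ if
$$\sup\|D\varphi_k-Df(x_k)\|\le H\theta,\qquad|\varphi_k(0)|\le H\theta\varepsilon .$$
Its *$R$-tube* is the set of $e_0$ whose orbit $e_{k+1}=\varphi_k(e_k)$ satisfies $|e_k|\le R$ for all $k\le N$.

*Remark 1* Let $x$ be regular, with orbit bounded by $M$, and put $C_k=Df^k(x)[v_1,\dots,v_n]\Delta^{-k}$. If $\lambda$ is the vector of exponents of $x$, the columns and the determinant of $C_k$ have size $e^{o(k)}$. Thus $\|C_k^{\pm1}\|=e^{o(k)}$. If $\lambda$ is only within $\eta/2$ of these exponents, then $x$ is tame up to time $N$ with $H=e^{\eta N}$, for all large $N$. So rational $\lambda$ suffice.

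*Remark 2* Suppose that maps are given on $|e|\le\theta$ and satisfy the two admissibility bounds with $O(\theta)$ and $O(\theta\varepsilon)$. Multiplying $\varphi_k(e)-Df(x_k)e$ by a cutoff gives an admissible sequence that is unchanged on $|e|\le\theta/2$. We make this extension tacitly, for example for $e\mapsto f(x_k+e)-x_{k+1}$.

For an admissible sequence, the maps $F_k=C_{k+1}^{-1}\varphi_kC_k$ satisfy
$$\|DF_k-\Delta\|\le\alpha:=H^3\theta,\qquad |F_k(0)|\le H^2\theta\varepsilon .$$

Let $\pi_m$ and $\pi_m'$ be the projections onto the first $m$ and the last $n-m$ coordinates. Suppose that $d_{k+1}=\Delta d_k+J_k$ for $k<s$, and put
$$w=\pi_md_s+\pi'_md_0,\qquad d^w_k=\Delta^{k-s}\pi_mw+\Delta^k\pi_m'w .$$
Variation of constants gives
$$d_k-d_k^w=\sum_{i<k}\Delta^{k-i-1}\pi'_mJ_i-\sum_{k\le i<s}\Delta^{k-i-1}\pi_mJ_i .$$
Hence, for $\lambda_{m+1}\le\tau\le\lambda_m$ (with $\lambda_0=\infty$, $\lambda_{n+1}=-\infty$),

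$$e^{-\tau k}|d_k-d^w_k|\le\sum_{i<s}e^{-\tau(i+1)}|J_i|. \tag{4}$$

**Lemma 2.6** *Let $(\varphi_k)$ be admissible for a tame point $x$.*

1. *For $0\le m\le n$ and $0\le s\le N$, the map $\Theta_{m,s}(e_0)=\pi_mC_s^{-1}e_s+\pi'_mC_0^{-1}e_0$ is a diffeomorphism of $\mathbb R^n$ with Jacobian $(1+O(\theta^{1/2}))e^{s\sigma(m)}/|\det C_0|$.*
2. *Let $V(R)=R^nV(1)$ be the volume of the $R$-tube of the linear maps $Df(x_k)$. Then $V(R)=H^{O(1)}R^ne^{-N\Lambda}$. For $R\ge\theta^{1/2}\varepsilon$, the $R$-tube of $(\varphi_k)$ has volume $(1+O(\theta^{1/4}))V(R)$.*

*Proof* 1. Apart from the factor $\det C_0^{-1}$, the Jacobian is the leading $m\times m$ minor of $DF_{s-1}\cdots DF_0$. The $m$th exterior power of each factor is within $O(\alpha)$ of $\wedge^m\Delta$. The norm and the leading entry of $\wedge^m\Delta$ both equal $e^{\sigma(m)}$. So the minor is $(1+O(N\alpha))e^{s\sigma(m)}$. In particular $(D\Theta_{m,s})^{-1}$ is bounded on $\mathbb R^n$, and Hadamard's global inverse function theorem applies.

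2. Take $m=u$, $s=N$, $\tau=0$ and $d_k=C_k^{-1}e_k$. The norm $\|w\|_*=\max_k|C_kd_k^w|$ lies between $|w|/(2H)$ and $H|w|$. For $w=\Theta_{u,N}(e_0)$, inequality (4) gives
$$\Big|\max_k|e_k|-\|w\|_*\Big|\le H^6\theta\Big(\max_k|e_k|+\varepsilon\Big).$$
The image of the tube therefore lies between the $\|\cdot\|_*$-balls of radii $(1\pm\theta^{1/4})R$. Now apply part 1 to $(\varphi_k)$ and to the linear maps. □

Define the *critical time* $s_*$ as follows. If $D=n$, put $m_*=n$ and $s_*=0$. Otherwise put $m_*=\lfloor D\rfloor$, so that $\lambda_{m_*+1}<0$, and $s_*=\lfloor L/|\lambda_{m_*+1}|\rfloor$. In the second case $\sigma(D)=0$, so $\sigma(m_*)=(D-m_*)|\lambda_{m_*+1}|$ and $\Lambda\le(D-u)|\lambda_{m_*+1}|$. In both cases

$$m_*L+s_*\sigma(m_*)\le DL,\qquad s_*<TL. \tag{5}$$

**Lemma 2.7** *Let $x$ be tame and $s=s_*\le N$. Suppose that $|y_{k+1}-f(y_k)|\le C\delta$ for $k<s$ and that $\varrho_s(y,x)\le\varepsilon$. Then the set*
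$$P(x,y_s)=\{p:\ \varrho_s(p,x)\le H^4\varepsilon,\ \ |f^s(p)-y_s|\le H^4\delta\}$$
*has volume at least $H^{O(1)}\varepsilon^ne^{-DL}$.*

*Proof* Write $m=m_*$. Let $(e_k)$ be an orbit of the maps $f(x_k+e)-x_{k+1}$, and put $d_k=C_k^{-1}(x_k+e_k-y_k)$. By Lemma 2.6 and (5), the set of $e_0$ with $|\pi'_md_0|\le\varepsilon$ and $|\pi_md_s|\le\delta$ has volume
$$H^{O(1)}\varepsilon^{n-m}\delta^me^{-s\sigma(m)}\ge H^{O(1)}\varepsilon^ne^{-DL}.$$
We show that $x+e_0\in P(x,y_s)$ for these $e_0$. This is clear if $D=n$.

Otherwise take $\tau=\lambda_{m+1}$, so that $e^{-\tau s}\delta\le\varepsilon$ and $e^{\tau s}\varepsilon=O(\delta)$. We have $|J_k|\le\alpha|d_k|+CH\delta$. By (4), the number $W=\max_{k\le s}e^{-\tau k}|d_k|$ satisfies
$$W\le2\varepsilon+O(N\alpha)W+O(NH\varepsilon).$$
Thus $W=O(H^2\varepsilon)$ and $|x_k+e_k-y_k|=O(H^3\varepsilon e^{\tau k})$. The cutoff of Remark 2 is never reached, so $(x_k+e_k)$ is a true orbit with the required properties. □

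The next lemma is the source of the lower bounds. Inequalities between laws are inequalities between measures.

**Lemma 2.8** *Let $x$ be tame, $\varepsilon/2\le R\le2\varepsilon$, $K=\delta/\theta^3$, and*
$$e^{N\Lambda-DL}\le\theta^{3n+1}.$$
*Let $g_0,\dots,g_{N-1}$ be independent random Borel maps, and let $U$ be the volume of their $R$-tube. Suppose that there are random admissible maps $\varphi_k^-,\varphi_k,\varphi_k'$, independent for different $k$, such that for $|e|,|e'|\le R$*

$$(1-O(\theta))\operatorname{law}\varphi^-_k(e)\le\operatorname{law}g_k(e)\le(1+O(\theta))\operatorname{law}\varphi_k(e), \tag{6}$$

$$\operatorname{law}(g_k(e),g_k(e'))\le(1+O(\theta))\operatorname{law}(\varphi_k(e),\varphi'_k(e'))\quad\text{if }|e-e'|\ge K. \tag{7}$$

*Then $|U/V(R)-1|\le\theta^{1/16}$, except with probability $O(\theta^{1/8})$.*

*Proof* Write $V=V(R)$. The motions of one point and of two points are Markov chains. Iterating (6), integrating over $e_0$ and using Lemma 2.6, we get
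$$\mathbb EU\ge(1-O(\theta^{1/4}))V .$$

The number $\mathbb EU^2$ is the integral over $(e_0,e_0')$ of the probability that both points lie in the tube. Split this event according to the first time $s\le N$ at which $|e_s-e'_s|<K$.

If there is no such time, (7) applies at every step. The contribution is at most $(1+O(\theta))^N$ times the expected product of two admissible tube volumes. This is at most $(1+O(\theta^{1/4}))V^2$.

For a given $s$, use (7) before time $s$. Afterwards discard the second point and use (6). At the cost of a factor $2$, the two points then move under $(\varphi_k)$ and $(\varphi'_k)$. Fix these maps and $e_0$. By Lemma 2.6, for every $m$,
$$\operatorname{vol}\{e'_0:\ |e'_0|\le R,\ |e'_s-e_s|<K\}\le H^{O(1)}\varepsilon^{n-m}K^me^{-s\sigma(m)}.$$
Since $\sigma$ is linear between integers, some integer $m$ satisfies
$$mL+s\sigma(m)\ge DL+s\sigma(D)\ge DL .$$
For this $m$, the last volume is at most $H^{O(1)}\theta^{-3n}e^{N\Lambda-DL}V\le H^{O(1)}\theta V$. Integration over $e_0$ and summation over $s$ give at most $H^{O(1)}\theta V^2$.

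Thus $\mathbb E(U/V-1)^2=O(\theta^{1/4})$, and Chebyshev's inequality completes the proof. □

We shall also need the fact that unstable orbits rarely return exponentially close to themselves.

**Lemma 2.9** *For every $C^2$ map, almost every unstable regular $x$, and every $\beta>0$, we have $\min_{i<j\le N}|x_i-x_j|>e^{-\beta N}$ for all large $N$.*

*Proof* Fix $M$, $\lambda$ and $\beta<1$. Let $f$ be $e^a$-Lipschitz on the ball of radius $M$, with $a\ge1$, and put $c=\beta/(8a)$. Take $H=e^{\eta N}$ with $\eta$ small, and consider points tame up to time $2N$.

Suppose that $|x_i-x_j|\le e^{-\beta N}$ for some $i<j\le N$. If $j-i<cN$, replace $j-i$ by its least multiple that is at least $cN$. This increases the bound by a factor of at most $Ne^{2acN}$. So in either case there are $i<j\le2N$ with

$$j-i\ge cN,\qquad|x_i-x_j|\le e^{-\beta N/2}. \tag{8}$$

Some coordinate vector $v$ satisfies $|\pi_1C_0^{-1}v|\ge1/(H\sqrt n)$. Fix $i,j,v$, and let $Y$ be the set of tame points satisfying this inequality and (8).

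Let $x\in Y$ and $z:=|t|e^{\lambda_1j}\le\theta H^{-3}$. Follow $e_0=tv$ under the maps $f(x_k+e)-x_{k+1}$. Inequality (4) with $m=0$ and $\tau=\lambda_1$ gives
$$|C_k^{-1}e_k-\Delta^kC_0^{-1}e_0|\le\theta^{1/2}|t|e^{\lambda_1k}\qquad(k\le j).$$
Hence the cutoff is not reached and $|e_j|\ge zH^{-3}$. Also $|e_i|\le2H^2e^{-\lambda_1cN}z\le\frac12zH^{-3}$ if $\eta$ is small.

If $x+tv$ also lies in $Y$, then (8) forces $z\le4H^3e^{-\beta N/2}$. So $Y$ occupies a fraction at most $4H^6\theta^{-1}e^{-\beta N/2}$ of each segment of length $\theta H^{-3}e^{-\lambda_1j}$ parallel to $v$. For small $\eta$, the volume of $Y$ is exponentially small in $N$.

Sum over $i,j,v$ and apply the Borel–Cantelli lemma. The choice of $\eta$ is locally uniform in $\lambda$, so by Remark 1 countably many choices cover all unstable regular points. □

## 3 Learning Processes and Maps in Finite Precision

For a rounding rule, we compare the initial conditions whose true orbits follow $x$ with those whose computed orbits do:
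$$\mathcal B_N(x)=\{y:\varrho_N(y,x)\le\varepsilon\},\qquad\mathcal Z_N(x)=\{y:\varrho_N(\mu(y),x)\le\varepsilon\}.$$

**Theorem 3.1** *Fix $\gamma\in(0,1)$. Put $\varepsilon=\delta^\gamma$ and $L=\log(\varepsilon/\delta)$, and let $b\to\infty$. For an unstable regular point $x$, write $T(x)=D(x)/\Lambda(x)$.*

**(a)** *For every $C^2$ map, every grid method, and Lebesgue almost every unstable regular $x$,*
$$\limsup N_b(x,\varepsilon)/L\le T(x).$$

**(b)** *Fix a $C^2$ map $f_0$ and a rounding rule. For $\mathbb P$-almost every $G$, the map $f=f_0+\operatorname{grad}G$ has the following property. For Lebesgue almost every unstable regular $x$ and every $0<t<T(x)$,*

$$\max_{N\le tL}\left|\frac{\operatorname{vol}\mathcal Z_N(x)}{\operatorname{vol}\mathcal B_N(x)}-1\right|\to0. \tag{9}$$

*In particular $\liminf N_b(x,\varepsilon)/L\ge T(x)$. Hence, for rounding to nearest,*

$$\lim_{b\to\infty}\frac{N_b(x,\varepsilon)}{\log(\varepsilon/\delta)}=\frac{D(x)}{\Lambda(x)}. \tag{10}$$

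**(c)** *For every $C^2$ map and every unstable regular $x$, dithered rounding satisfies (9) and (10) almost surely.*

*Proof*

**Step 1. Choice of Parameters** Let $x$ be unstable regular, and let $t\ne T(x)$ be positive and rational. Choose a rational $\kappa>0$ such that
$$2\kappa\le\gamma,\qquad3\kappa\le1-\gamma,\qquad(3n+1)\kappa\le(1-\gamma)|D-t\Lambda|$$
for all $\lambda$ near the exponents of $x$. Put $\theta=\delta^\kappa$ and $H=\theta^{-1/A}$.

By Remark 1, there are an integer $M$ and a rational $\lambda$ in this neighbourhood such that, for all large $b$, conditions (3) hold and $x$ is tame up to time $\lceil tL\rceil$. Moreover,
$$e^{DL-N\Lambda}\le\theta^{3n+1}\ \text{ if }t>T,\ N=\lceil tL\rceil;\qquad e^{N\Lambda-DL}\le\theta^{3n+1}\ \text{ if }t<T,\ N\le tL .$$

There are only countably many choices of $(M,t,\kappa,\lambda)$, so we fix one. By the Borel–Cantelli lemma, it suffices to bound the volume of the exceptional tame points at precision $b$, or the exceptional probability, by a positive power of $\theta$.

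**Step 2. No Grid Method Does Better** Let $t>T$, $N=\lceil tL\rceil$ and $s=s_*$. Let $X$ be the set of tame points with $N_b(x,\varepsilon)\ge N$. Choose a maximal subset $X_0\subset X$ whose points have mutual $\varrho_N$-distances greater than $2H^4\varepsilon$. For each $x\in X_0$ choose a tracing computed orbit $y$, and consider the set $P(x,y_s)$ of Lemma 2.7.

Suppose that $P(x,y_s)$ and $P(x',y'_s)$ meet. Then $\varrho_s(x,x')\le2H^4\varepsilon$. If also $y_s=y'_s$, the two computed orbits agree from time $s$ on. In that case $\varrho_N(x,x')\le2H^4\varepsilon$, so $x=x'$.

A ball of radius $H^4\delta$ contains $O(H^{4n})$ grid points. Therefore each point belongs to $O(H^{4n})$ of the sets $P$. These sets lie in a fixed ball, so
$$\#X_0\le H^{O(1)}\varepsilon^{-n}e^{DL}.$$
The tubes of radius $2H^4\varepsilon$ around the points of $X_0$ cover $X$. By Lemma 2.6,

$$\operatorname{vol}X\le H^{O(1)}e^{DL-N\Lambda}. \tag{11}$$

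This proves (a).

**Step 3. Dithered Rounding** We begin with an observation valid for any rounding rule. Let $c=(c_k)$ satisfy $\varrho_N(c,x)\le\theta^{1/2}\varepsilon$, and put

$$g_k(e)=f(q_k(c_k+e))-c_{k+1}. \tag{12}$$

If $e_{k+1}=g_k(e_k)$, then $\mu(c_0+e_0)_k=q_k(c_k+e_k)$. Consequently $\operatorname{vol}\mathcal Z_N(x)$ lies between the volumes of the tubes of $(g_k)$ with radii
$$R_\pm=(1\pm2\theta^{1/2})\varepsilon .$$

*Lower bound.* Let $t<T$ and $c_k=x_k$. Put
$$\varphi^-_k(e)=\varphi_k(e)=f(x_k+e+\zeta_k)-x_{k+1},$$
where the $\zeta_k$ are independent and uniform in $\delta[-\frac12,\frac12]^n$. Let $(\varphi'_k)$ be an independent copy. By (D1), conditions (6) and (7) hold with equality of laws. Lemmas 2.6 and 2.8, with a union bound over $N\le tL$, give (9) almost surely.

*Upper bound.* Let $t>T$, $N=\lceil tL\rceil$ and $s=s_*<N$. Let $S$ be the set of all endpoints $y_s$ of sequences as in Lemma 2.7. This set is not random. For $\zeta=(\zeta_k)$, let $S_\zeta$ consist of those $z\in S$ for which the sequence
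$$z_s=z,\qquad z_{k+1}=f(z_k)+\zeta_{k+1}$$
stays within $\varepsilon$ of $(x_k)$ up to time $N$. Roundings after time $s$ are independent of $q_s$. So (D1) and (D2) give
$$\operatorname{Prob}\{N_b(x,\varepsilon)\ge N\}\le2^n\delta^{-n}\,\mathbb E\operatorname{vol}S_\zeta .$$

Fix $\zeta$ and consider the set of pairs $(p,z)$ with $z\in S_\zeta$ and $p\in P(x,z)$. By Lemma 2.7, its volume is at least $H^{O(1)}\varepsilon^ne^{-DL}\operatorname{vol}S_\zeta$.

Now pass to the variables $p$ and $v=z-f^s(p)$, where $|v|\le H^4\delta$. For fixed $v$, the point $p-x$ lies in the $H^4\varepsilon$-tube of an admissible sequence. This sequence is obtained by adding $v$ to the argument of $f$ at time $s$ and adding the errors $\zeta_k$ thereafter. By Lemma 2.6, the volume of the set of pairs is at most $H^{O(1)}\delta^n\varepsilon^ne^{-N\Lambda}$. Hence

$$\operatorname{Prob}\{N_b(x,\varepsilon)\ge N\}\le H^{O(1)}e^{DL-N\Lambda}. \tag{13}$$

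This proves (c).

**Step 4. Independence Along an Orbit** We turn to (b). Fix $t<T$ and $N\le tL$. Call $x$ *bad* for $f$ if it is tame, the points $x_0,\dots,x_N$ are at mutual distances at least $1/H$, and
$$\big|\operatorname{vol}\mathcal Z_N(x)/\operatorname{vol}\mathcal B_N(x)-1\big|>2\theta^{1/16}.$$
By Lemma 2.9, almost every unstable regular point satisfies the separation condition for all large $b$. It is therefore enough to show that

$$\mathbb E\operatorname{vol}\{x\text{ bad}\}=O(\theta^{1/8}). \tag{14}$$

*Reference sequences.* Let $\Omega$ be the box of pairs $\omega=(a,B)$, where the vector $a$ has entries in $[-\theta\varepsilon,\theta\varepsilon]$ and the symmetric matrix $B$ has entries in $[-\theta,\theta]$. Take auxiliary variables $\omega_k=(a_k,B_k)$, $k<N$, uniform in $\Omega$ and independent of each other and of $G$. Let $c_0$ be distributed according to Lebesgue measure, and put
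$$c_{k+1}=f(c_k)-a_k .$$
Denote the resulting measure on sequences by $\nu_f$. Put $R_0=\theta^{1/2}\varepsilon$, and call $c$ *bad* if $\varrho_N(c,x)\le R_0$ for some bad $x$. Bad pairs $(G,c)$ form an analytic, hence measurable, set.

Let $x$ be tame. By Lemma 2.6,
$$\nu_f\{c:\varrho_N(c,x)\le R_0\}=(1+O(\theta^{1/4}))V(R_0).$$
For each such $c$, the maps $f(c_k+e)-c_{k+1}$ are also admissible. So $v(c):=\operatorname{vol}\{x':\varrho_N(c,x')\le R_0\}$ obeys the same formula. Integrating $\mathbf 1\{\varrho_N(c,x)\le R_0\}/v(c)$ over all $c$ and all bad $x$, in both orders, gives

$$\operatorname{vol}\{x\text{ bad}\}\le2\,\nu_f\{c\text{ bad}\}. \tag{15}$$

*Conditioning.* Choose $j$ with $H^{-2}\le2^{-j}<2H^{-2}$. Call $G$ *interior* if all coefficients in (2) of level-$j$ cubes meeting the ball of radius $M+1$ are more than $2\theta$ away from $\pm\rho_j$. This fails with probability at most $H^{O(1)}\theta$, which is negligible in (14).

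Let $Q_k$ be the level-$j$ cube containing $c_k$. If $c$ is bad, the functions $\chi_{Q_k}$ have disjoint supports. Fix a sequence of cubes with this property, and fix all coefficients except those of $Q_0,\dots,Q_{N-1}$. Within $2\theta$ of $c_k$ we then have
$$f(y)=\bar f(y)+a_{Q_k}+B_{Q_k}(y-z_{Q_k}),$$
where $\bar f$ is fixed.

Replace the variables $(a_{Q_k},B_{Q_k})$ by $(c_{k+1},\hat B_k)$, where $\hat B_k=B_{Q_k}-B_k$. This change of variables is triangular and preserves volume. Call the collection of $c$, $(\hat B_k)$ and the fixed coefficients a *frame*. Given the frame, $(\omega_k)$ is uniform on the part of $\Omega^N$ where the original coefficients lie in $[-\rho_j,\rho_j]$. Moreover,

$$f(c_k+e)-c_{k+1}=\varphi_k^{\omega_k}(e):=\psi_k(e)+a_k+B_ke, \tag{16}$$

where $\psi_k(e)=\bar f(c_k+e)-\bar f(c_k)+\hat B_ke$ depends only on the frame.

We need only consider frames in which some value of $(\omega_k)$ makes $G$ interior and $c$ bad. Fix such a value, with its map $f^0$ and a corresponding bad point $x^0$. As $(\omega_k)$ ranges over $\Omega^N$, each original coefficient changes by at most $2\theta$. Hence, given this frame, the $\omega_k$ are independent and uniform on all of $\Omega$. Also, for all $\omega_k\in2\Omega$, the maps (16) are admissible for $(f^0,x^0)$.

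**Step 5. Removal of the Rounding** In the chosen frame, the maps (12) are
$$g_k(e)=\varphi_k^{\omega_k}(\hat e),\qquad\hat e=q_k(c_k+e)-c_k .$$
The point $\hat e$ does not depend on $\omega_k$, and $|\hat e-e|\le C\delta$. We verify (6) and (7) for $|e|,|e'|\le2\varepsilon$, omitting the index $k$.

*One point.* The substitution
$$\tilde a=a+\varphi^\omega(\hat e)-\varphi^\omega(e),\qquad\tilde B=B$$
preserves volume and gives $\varphi^{\tilde\omega}(e)=\varphi^\omega(\hat e)$. It moves $a$ by $O(\delta)=O(\theta^3\varepsilon)$. The image of $\Omega$ thus lies between $(1-\theta)\Omega$ and $(1+\theta)\Omega$. This proves (6), with parameters uniform in $(1-\theta)\Omega$ for $\varphi^-$ and in $(1+\theta)\Omega$ for $\varphi$.

*Two points.* Let $d=e'-e$ satisfy $|d|\ge K$. Put
$$v=\varphi^\omega(\hat e')-\varphi^\omega(e')-\varphi^\omega(\hat e)+\varphi^\omega(e),\qquad S=\frac{vd^\top+dv^\top}{|d|^2}-\frac{(v\cdot d)\,dd^\top}{|d|^4}.$$
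The matrix $S$ is symmetric and $Sd=v$. The vector $v$ is an affine function of $B$ alone, and both $v$ and its linear part are $O(\delta)$. So $S$ and its linear part are $O(\delta/K)=O(\theta^3)$.

Consider the affine substitution
$$\tilde a=a+\varphi^\omega(\hat e)-\varphi^\omega(e)-Se,\qquad\tilde B=B+S .$$
Its Jacobian is $1+O(\theta^3)$. It moves $a$ by $O(\theta^3\varepsilon)$ and $B$ by $O(\theta^3)$, so it maps $\Omega$ into $(1+\theta)\Omega$. Finally,
$$\varphi^{\tilde\omega}(e)=\varphi^\omega(\hat e),\qquad\varphi^{\tilde\omega}(e')=\varphi^\omega(\hat e').$$
This proves (7) with $\varphi'=\varphi$.

*Conclusion.* Apply Lemma 2.8 with $R=R_\pm$, where $V$ refers to $(f^0,x^0)$. Except with conditional probability $O(\theta^{1/8})$, both tubes of $(g_k)$ have volume $V(R_\pm)$ up to relative error $\theta^{1/16}$.

Suppose that this is the case, and take any $x$ with $\varrho_N(c,x)\le R_0$. By Step 3, $\operatorname{vol}\mathcal Z_N(x)$ lies between these two tube volumes. The maps $f(x_k+e)-x_{k+1}$ are admissible for $(f^0,x^0)$, so
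$$\operatorname{vol}\mathcal B_N(x)=(1+O(\theta^{1/4}))V(\varepsilon).$$
Hence $x$ is not bad, and therefore $c$ is not bad.

Every bad sequence has $|c_0|\le M+1$, so the frames under consideration have bounded total mass. Integrating over them and using (15) gives (14). A sum over $N\le tL$, the Borel–Cantelli lemma and Fubini's theorem complete the proof. □

## 4 Practical Implications

A rounded map cannot be topologically conjugate to a diffeomorphism. Up to the horizon, however, true and computed orbits can be matched in a way that respects the distribution of initial conditions.

**Corollary 4.1** *Let $f$ and $\varepsilon$ be as in Theorem 3.1(b), with rounding to nearest. Let $\mathcal A$ be a bounded open set in which almost every point is unstable regular with the same value of $T$. Put $N=\lfloor tL\rfloor$.*

1. *If $t<T$, there are couplings of two uniform random points $x,y\in\mathcal A$ for which $\operatorname{Prob}\{\varrho_N(\mu(y),x)\le\varepsilon\}\to1$.*
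2. *If $t>T$, this probability tends to $0$ for every choice of couplings.*

*Proof* Part 2 follows from Theorem 3.1(a). For part 1, fix $\eta>0$ and put $v(y)=\operatorname{vol}\{x:y\in\mathcal Z_N(x)\}$. Let $\mathcal A_b$ be the set of $x\in\mathcal A$ such that $\mathcal Z_N(x)$ has positive volume, lies in $\mathcal A$, and
$$v(y)\le(1+\eta)\operatorname{vol}\mathcal Z_N(x)\quad\text{for all }y\in\mathcal Z_N(x).$$
For tame $x$ and $y\in\mathcal Z_N(x)$, the maps $f(y_k+e)-y_{k+1}$ are admissible. So Lemma 2.6 and (9) give $\operatorname{vol}(\mathcal A\setminus\mathcal A_b)\to0$.

The density
$$\frac{\mathbf 1\{x\in\mathcal A_b,\ y\in\mathcal Z_N(x)\}}{(1+\eta)\operatorname{vol}\mathcal Z_N(x)}$$
has both marginal densities at most $1$ and total mass $\operatorname{vol}\mathcal A_b/(1+\eta)$. Couple the remaining mass independently, normalize, and let $\eta\to0$. □

In the hyperbolic case the accuracy need not shrink with the mesh.

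**Corollary 4.2** *Suppose that $f$ is a diffeomorphism onto its image near a closed ball. Consider only orbits that stay in this ball and tend to a given compact hyperbolic set. For every sufficiently small fixed $\varepsilon$, the statements about $N_b(x,\varepsilon)$ in Theorem 3.1 hold with $L=b\log2$.*

*Proof* The lower bounds follow by monotonicity in $\varepsilon$, letting $\gamma\to0$.

For the upper bounds we use the standard consequence of exponential dichotomy near a hyperbolic set (see Pilyugin 1999, Sect. 1.2). If an $O(\delta)$-pseudo-orbit $\varepsilon$-traces $x$ up to time $N$, and $x_k$ is near the set for $k\ge k_1$, then
$$|y_k-x_k|=O\big(\delta+e^{-c(k-k_1)}+e^{-c(N-k)}\big),\qquad k_1\le k\le N,$$
with a fixed $c>0$.

Take $t>T$, $N=\lceil t\log(1/\delta)\rceil$ and $k_0=\lceil2\gamma c^{-1}\log(1/\delta)\rceil$. For large $b$, the segment from $k_0$ to $N-k_0$ is traced with accuracy $\delta^\gamma$. Its initial point is tame, with the matrices $C_{k_0+k}$. Apply (11) or (13) to this segment. In (11), taking the preimage under $f^{k_0}$ multiplies the volume by at most $e^{O(k_0)}$. Both bounds become $\delta^{\,t\Lambda-D-O(\gamma)}$, which is summable in $b$ for small $\gamma$. □

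The next statement applies to an actual perceptron with a smooth activation function and any training set.

**Corollary 4.3** *Let $E\in C^3$, and let $h\|\operatorname{Hess}E\|<1$ on a closed ball. Suppose that the gradient descent orbit of $x$ stays in this ball and converges to a nondegenerate saddle with Hessian eigenvalues $\mu_1\le\dots\le\mu_n$. Compute $D$ and $\Lambda$ from $\lambda_i=\log(1-h\mu_i)$. For dithered rounding and small fixed $\varepsilon$, almost surely*
$$N_b(x,\varepsilon)=\big(D/\Lambda+o(1)\big)\,b\log2 .$$

*Proof* The orbit converges exponentially. In an eigenbasis of the Hessian, the invertible matrices $Df(x_k)$ are therefore a summable perturbation of $\Delta$. By the discrete Levinson theorem (Benzaid and Lutz 1987), there is a fundamental matrix $(I+o(1))\Delta^k$. Thus $x$ is unstable regular. Apply Theorem 3.1(c) and Corollary 4.2. □

For two weights, the constant is $1/\lambda_1+1/\max(\lambda_1,|\lambda_2|)$. If there is one unstable direction and the other directions are so flat that $\sigma(n)\ge0$, the constant is $n/\lambda_1$. This is $n$ times the usual estimate.

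Part (b) is informative when unstable regular points have positive volume. For a transitive hyperbolic attractor with positive entropy, almost every point of the basin is unstable regular, with the exponents of the Sinai–Ruelle–Bowen measure, and $\Lambda$ is the entropy of that measure (Bowen 1975; Ruelle 1979). For a prevalent map, each additional bit then lengthens the horizon of such a point by $D\log2/\text{entropy}$ steps, on average.

Chaos also occurs in gradient descent with a large step. For example, $h=1$ and
$$E(x,y)=\tfrac12(x^2+y^2)-x+\tfrac a3x^3-\beta xy$$
give the Hénon map $(x,y)\mapsto(1-ax^2+\beta y,\ \beta x)$.

## 5 Concluding Remarks

For continuous methods, inverse shadowing is a topological property that can hold for all time. Under round-off it is limited by a count. A grid supports at most about $(\varepsilon/\delta)^D$ distinguishable typical histories in an $\varepsilon$-ball of initial conditions, while the true system produces about $e^{N\Lambda}$ of them in $N$ steps. Theorem 3.1 shows that, along almost every unstable regular orbit of a prevalent system, ordinary rounding attains this limit.

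Three restrictions remain.

1. The lower bounds assume one rounding per step and do not model the intermediate operations used to evaluate $f$.
2. Prevalence refers to all smooth maps or all smooth potentials, and not to the finite-dimensional family of losses of one network. It decides nothing about an individual map.
3. Orbits converging to a hyperbolic saddle of a diffeomorphism form a null set. For them the formula is proved only for dithered rounding. Their horizon under rounding to nearest, where the iteration can stall near the saddle, is left open.

## References

Barreira, L., Pesin, Ya.: Nonuniform Hyperbolicity. Cambridge University Press, Cambridge (2007)

Benzaid, Z., Lutz, D.A.: Asymptotic representation of solutions of perturbed systems of linear difference equations. Stud. Appl. Math. **77**, 195–221 (1987)

Bielecki, A., Ombach, J.: Dynamical properties of a perceptron learning process: structural stability under numerics and shadowing. J. Nonlinear Sci. **21**, 579–593 (2011)

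Bowen, R.: Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms. Lecture Notes in Mathematics, vol. 470. Springer, Berlin (1975)

Chandramoorthy, N., Wang, Q.: On the probability of finding nonphysical solutions through shadowing. J. Comput. Phys. **440**, 110389 (2021)

Corless, R.M., Pilyugin, S.Yu.: Approximate and real trajectories for generic dynamical systems. J. Math. Anal. Appl. **189**, 409–423 (1995)

Diamond, P., Vladimirov, I.: Asymptotic independence and uniform distribution of quantization errors for spatially discretized dynamical systems. Int. J. Bifurc. Chaos **8**, 1479–1490 (1998)

Douady, A., Oesterlé, J.: Dimension de Hausdorff des attracteurs. C. R. Acad. Sci. Paris **290**, 1135–1138 (1980)

Farmer, J.D.: Information dimension and the probabilistic structure of chaos. Z. Naturforsch. A **37**, 1304–1325 (1982)

Guihéneuf, P.-A.: Spatial discretizations of generic dynamical systems. arXiv:1603.06480 (2016)

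Guihéneuf, P.-A.: Degree of recurrence of generic diffeomorphisms. Discrete Anal. (2019). arXiv:1510.00723

Guihéneuf, P.-A., Monge, M.: Cramér distance and discretisations of circle expanding maps I: theory. Nonlinearity **36** (2023)

Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Am. Math. Soc. **27**, 217–238 (1992)

Kaloshin, V.Yu., Hunt, B.R.: Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. Ann. Math. **165**, 89–170 (2007)

Kaplan, J.L., Yorke, J.A.: Chaotic behavior of multidimensional difference equations. In: Lecture Notes in Mathematics, vol. 730, pp. 204–227. Springer, Berlin (1979)

Kloeden, P.E., Ombach, J.: Hyperbolic homeomorphisms are bishadowing. Ann. Pol. Math. **65**, 171–177 (1997)

Lanford, O.E.: Informal remarks on the orbit structure of discrete approximations to chaotic maps. Exp. Math. **7**, 317–324 (1998)

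Ledrappier, F., Young, L.-S.: Dimension formula for random transformations. Commun. Math. Phys. **117**, 529–548 (1988)

Orvieto, A., Lucchi, A.: Shadowing properties of optimization algorithms. Adv. Neural Inf. Process. Syst. **32**, 12692–12703 (2019)

Pilyugin, S.Yu.: Shadowing in Dynamical Systems. Lecture Notes in Mathematics, vol. 1706. Springer, Berlin (1999)

Pilyugin, S.Yu.: Inverse shadowing by continuous methods. Discrete Contin. Dyn. Syst. **8**, 29–38 (2002)

Ruelle, D.: Ergodic theory of differentiable dynamical systems. Publ. Math. IHÉS **50**, 27–58 (1979)

Schuchman, L.: Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol. **12**, 162–165 (1964)

Shaw, R.: Strange attractors, chaotic behavior, and information flow. Z. Naturforsch. A **36**, 80–112 (1981)
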